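\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{exam}{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\xo}{x_{\mathrm{out}}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{A sharp order barrier for exact adjoints of linear multistep methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The exact gradient of a discretized ordinary differential equation (ODE) with respect to time-dependent parameters is read off from a discrete adjoint.
We determine how accurate this adjoint can be when the ODE is solved by an irreducible linear multistep formula of order $r$.
Let the integration be started, ended, or switched to another step size by any linear procedure that uses boundedly many nearby nodes with weights of the size of the step.
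If the state and the adjoint converge at all nodes with integer orders $p,q\le r$, then $p+q\le r+2$.
Conversely, if the formula is strongly stable and has $k\ge2$ steps, every pair with $p+q=r+2$ and $2\le q\le p$ is attained for smooth problems on all grids whose step size ratios are sufficiently close to one.
The methods are variable-coefficient $k$-step formulas with one implicit block at each end, and they keep order $r$ at the final time.
For such formulas with $r\ge3$, the best order of the discrete controls that schemes of this kind with positive weights can guarantee, for smooth nondegenerate optimal control problems without constraints, is $\lfloor r/2\rfloor+1$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec1}

Let $x(t)\in\bbR^d$ solve the system of ordinary differential equations (ODEs)
\begin{align}\label{ode}
x'(t)=f(t,x(t)),\quad 0\le t\le1,\qquad x(0)=\theta,
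\end{align}
and let $C:\bbR^d\to\bbR$ be an objective. Both $f$ and $C$ are smooth.
In data assimilation, optimal control and the training of neural networks, one discretizes \eqref{ode} and then minimizes $C$ at the final time, either over $\theta$ or over parameters $u(t)$ that enter $f$.
This calls for the exact gradient of the discretized objective.

For Runge--Kutta (RK) methods, that gradient is obtained by applying a second RK method to the adjoint system~\cite{ha00,ss16}.
Matsuda and Miyatake~\cite{mm21} extended this recipe to partitioned RK methods and asked for a counterpart for linear multistep methods.
Transposing the multistep recurrence does give the exact gradient.
The difficulty is that the transposed recurrence need not be an accurate integrator for the adjoint system. It is known to fail in two places.
\begin{itemize}
\item At the ends of the interval the discrete adjoint has layers, which reduce the order of computed optimal controls even on uniform grids~\cite{ahp19,ha76}.
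\item When the step size varies, the discrete adjoints of the usual multistep methods are in general inconsistent~\cite{sa08}. For backward differentiation formulas (BDF), convergence has been recovered in a weak sense~\cite{bm14}.
\end{itemize}
The most developed remedy is due to Lang and Schmitt~\cite{ls20,ls23,ls24,ls25}.
They design multistage Peer methods with matching start and end steps, and they reach adjoint order three with four stages and variable step sizes.
To our knowledge, it has remained open how much accuracy can be recovered from a given multistep formula, and whether variable-step linear multistep methods can have exact adjoints of high order at all.

We answer both questions.
For an irreducible formula of order $r$, let the integers $p,q\le r$ be the orders of the state and of the exact adjoint at the nodes.
Theorem~\ref{thm:barrier} shows that
\begin{align}\label{main}
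p+q\le r+2
\end{align}
for every linear procedure that starts, ends or changes the step size $h$ using boundedly many nearby nodes with weights $O(h)$.
The cause is a conservation law: higher orders would force the error constant times $h^r$ to take the same value on both sides of a step size change, and to vanish at an end.
Theorem~\ref{thm:attain} shows that equality is attained, for all $2\le q\le p$ and every strongly stable formula with $k\ge2$ steps, on all grids with step size ratios close enough to one.
Away from the ends, the methods are still $k$-step formulas, and their coefficients do not depend on future step sizes.
Theorem~\ref{thm:control} deduces the sharp order $\lfloor r/2\rfloor+1$ for nondegenerate optimal control problems when $r\ge3$ and the weights are positive.

The bound \eqref{main} has relatives in the theory of summation-by-parts operators.
With a diagonal norm, the boundary order of a central difference operator is at most half its interior order~\cite{ks74,lln18}, and the orders of an interpolation operator and its adjoint obey a bound on their sum~\cite{aww19}.
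Skew-adjoint differences on nonuniform grids are studied in~\cite{kmr03}.
Compatibility conditions of Hankel type, akin to Lemma~\ref{lem:B} below, appear in the work on Peer methods cited above.
The identities imposed in our construction are Butcher's simplifying assumptions~\cite{bu64}, applied to the whole integration at once, and the stability argument is a perturbation argument of the type in~\cite{cl84}.

Section~\ref{sec2} fixes the setting, and Section~\ref{sec3} contains the theorems and their proofs.
Section~\ref{sec4} treats the BDF and Adams families, and Section~\ref{sec5} discusses what remains open.

\section{Preliminaries}
\label{sec2}

This section recalls the continuous and discrete adjoints and defines their orders.
The space of polynomials of degree at most $m$ is denoted by $\cP_m$.

\subsection{Adjoint method}

The adjoint system of \eqref{ode} is
\begin{align}\label{adj}
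\lambda'(t)=-\nabla_xf(t,x(t))^\top\lambda(t),\qquad \lambda(1)=\nabla C(x(1)).
\end{align}
Adding a small source $s(t)$ to $f$ changes $C(x(1))$ by $\int_0^1\lambda^\top s\,\mathrm{d}t$ to first order.
Thus the gradient with respect to a parameter $u(t)$ is $\nabla_uf^\top\lambda(t)$. The gradient with respect to $\theta$ is $\lambda(0)$.

\subsection{Exact gradient calculation}

A \emph{scheme} consists of nodes $t_1,\dots,t_N\in[0,1]$, a set of homogeneous linear equations with scalar coefficients in $\theta,X_1,\dots,X_N,F_1,\dots,F_N$, and an output $\xo$ that is a linear combination of the $X_i$ and $F_i$.
We assume that the equations determine $X$ uniquely for all $\theta$ and $F$, and that $F=0$ gives $X_i=\xo=\theta$. Then
\begin{align}\label{scheme}
X_i=\theta+\sum_jS_{ij}F_j,\qquad \xo=\theta+\sum_iw_iF_i
\end{align}
for a matrix $S$ and \emph{weights} $w_i$.
The scheme is applied to \eqref{ode} by setting $F_i=f(t_i,X_i)$.
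This covers multistep formulas combined with RK starting steps, interpolation, restarts and implicit blocks.

Let $\nu_i$ be the gradient of $C(\xo)$ with respect to a source added to $F_i$. With $J_i=\nabla_xf(t_i,X_i)$, the chain rule gives
\begin{align}\label{dadj}
\nu_i=w_i\nabla C(\xo)+\sum_jS_{ji}J_j^\top\nu_j,\qquad
\nabla_\theta C(\xo)=\nabla C(\xo)+\sum_jJ_j^\top\nu_j.
\end{align}
The exact gradient with respect to the parameter value $u_i$ used at node $i$ is $\nabla_uf^\top\nu_i$.
If no weight vanishes, $\Lambda_i=\nu_i/w_i$ satisfies
\begin{align}\label{dadj2}
\Lambda_i=\nabla C(\xo)+\sum_jS^*_{ij}J_j^\top\Lambda_j,\qquad S^*_{ij}=w_jS_{ji}/w_i.
\end{align}
This is the adjoint method of~\cite{ha00,ss16} for \eqref{scheme}, viewed as a single RK step with $N$ stages.

A family of schemes with step size $h\to0$ has \emph{state order} $p$ and \emph{adjoint order} $q$ if, for all smooth problems,
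\begin{align}\label{orders}
\max_i|X_i-x(t_i)|=O(h^p),\qquad \max_i|\nu_i-w_i\lambda(t_i)|=O(h^{q+1}).
\end{align}
For weights $O(h)$, the second bound follows from $\Lambda_i-\lambda(t_i)=O(h^q)$.
Replacing $w_i$ in \eqref{orders} by other problem-independent factors gains nothing, since $\nu_i=w_i\lambda(t_i)$ when $f=0$.

\section{Linear multistep methods}
\label{sec3}

Fix a $k$-step formula
\begin{align}\label{lmm}
\sum_{j=0}^k\alpha_jX_{n+j}-h\sum_{j=0}^k\beta_jF_{n+j}=0,\qquad\alpha_k=1.
\end{align}
We assume throughout that $\rho(\zeta)=\sum\alpha_j\zeta^j$ and $\sigma(\zeta)=\sum\beta_j\zeta^j$ are coprime, and that the order is exactly $r\ge1$.
Then $\rho(1)=0$, $\rho'(1)=\sigma(1)\ne0$ and
\[
\Omega(z):=\rho(e^z)-z\sigma(e^z)=\gamma\,\sigma(1)z^{r+1}+O(z^{r+2}),
\]
where $\gamma\ne0$ is the error constant.

\subsection{The pairing of state and adjoint}

We first find the multistep analogue of the product of an adjoint variable and a state.
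Let $Z$ be the backward shift, acting on sequences and on polynomials: $(Zg)(t)=g(t-1)$.
For a polynomial $\psi$, let $\mu^\psi$ be the unique polynomial with $\sigma(Z)\mu^\psi=\psi$. It has the same degree as $\psi$.
Since $Z=\exp(-\mathrm{d}/\mathrm{d}t)$ on polynomials,
\begin{align}\label{mu}
\sigma(Z)\mu^\psi=\psi,\qquad\rho(Z)\mu^\psi=-\psi'\qquad(\psi\in\cP_r).
\end{align}
Define vectors $\Pi(\psi),\Xi(\varphi)\in\bbR^k$ by
\[
\Pi(\psi)_l=\mu^\psi(-l),\qquad
\Xi(\varphi)_l=-\sum_{j=0}^l\bigl(\alpha_j\varphi(j-l)-\beta_j\varphi'(j-l)\bigr),\qquad l=0,\dots,k-1,
\]
and put $B(\varphi,\psi)=\Pi(\psi)^\top\Xi(\varphi)$.
Let $\cB$ be the linear functional on polynomials with generating function $\cB(e^{zt})=z/(1-e^{-z})$. It satisfies
\begin{align}\label{bern}
\cB(1)=1,\qquad\cB(g(\cdot+1))-\cB(g)=g'(1).
\end{align}

\begin{lemma}\label{lem:B}
If $\varphi\in\cP_a$, $\psi\in\cP_b$ and $a+b=r$, then
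$B(\varphi,\psi)=\cB(\varphi\psi)+(-1)^b\gamma\,\varphi^{(a)}\psi^{(b)}$.
\end{lemma}

\begin{proof}
Take $\varphi=e^{zt}$ and $\psi=e^{yt}$ as formal power series in $z,y$. Then $\mu^\psi=e^{yt}/\sigma(e^{-y})$ and
\[
B=-\frac1{\sigma(e^{-y})}\sum_{j=0}^k(\alpha_j-z\beta_j)e^{jz}\sum_{l=j}^{k-1}e^{-l(z+y)}.
\]
Summing the geometric series gives
\[
(1-e^{-(z+y)})B=z+y+\frac{e^{-k(z+y)}\Omega(z)-\Omega(-y)}{\sigma(e^{-y})}.
\]
The lowest homogeneous part of the fraction is $\gamma(z^{r+1}-(-y)^{r+1})$. Hence
\[
B=\frac{z+y}{1-e^{-(z+y)}}+\gamma\sum_{a+b=r}z^a(-y)^b+(\text{terms of degree}>r).
\]
Comparing coefficients proves the claim.
\end{proof}

\subsection{The order barrier}

Put $N_0=(r+3)k$. A \emph{stretch} with step $\eta$ is a part of a scheme in which only the formula \eqref{lmm} is used.
Precisely, it is a range of indices $n_0-k,\dots,n_0+N_0+k$ such that:
\begin{itemize}
\item these nodes increase in equal steps $\eta$;
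\item the equations \eqref{lmm} with step $\eta$ and $n_0-k\le n\le n_0+N_0$ belong to the scheme;
\item each other equation involves either only $\theta$ and indices below $n_0$, or only indices above $n_0+N_0$, and the output involves only indices above $n_0+N_0$.
\end{itemize}
A \emph{junction} with step $h$ is a set $W$ of consecutive indices, together with a point $t_*$, of one of three types:
\begin{itemize}
\item[(i)] $W$ runs from $1$ to the end of a stretch with step $h$, and $t_*=0$;
\item[(ii)] $W$ runs from the beginning of a stretch with step $h$ to $N$, and $t_*=1$;
\item[(iii)] $W$ begins with a stretch with step $h$ and ends with a stretch with step $\omega h$, where $\omega\ne1$, and $t_*$ is one of its nodes.
\end{itemize}
It has \emph{size} $K$ if $\#W\le K$, and $|t_i-t_*|\le Kh$ and $|w_i|\le Kh$ for $i\in W$.
The equations outside the stretches are otherwise arbitrary.

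A single linear test problem suffices:
\begin{align}\label{test}
x_j'=jt^{j-1}\quad(1\le j\le r),\qquad x_0'=-\sum_{j=1}^rjt^{j-1}x_j,\qquad x(0)=0,\qquad C(x)=\sum_{j=0}^rx_j.
\end{align}
Here $x_j(t)=\lambda_j(t)=t^j$ for $1\le j\le r$. In the next theorem, $|\cdot|$ is the maximum over these $r$ components.

\begin{theorem}\label{thm:barrier}
Let $a,b\ge2$ be integers with $a+b=r+1$.
There is $c>0$, depending only on the formula, $K$ and $\omega$, such that for problem \eqref{test} every junction of size $K$ with step $h\le1$ satisfies
\begin{align}\label{lower}
h^{-a}\max_{i\in W}|X_i-x(t_i)|+h^{-b-1}\max_{i\in W}|\nu_i-w_i\lambda(t_i)|\ge c.
\end{align}
Consequently, if a family of schemes contains junctions with step $h\to0$ and fixed $K$ and $\omega$, and has integer orders $p,q\le r$, then $p+q\le r+2$.
\end{theorem}

\begin{proof}
Let $\varepsilon$ be the left side of \eqref{lower}. We may assume $\varepsilon\le1$.
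All implied constants depend only on the formula, $K$ and $\omega$.

\emph{Step 1: a summation identity.}
For $\psi\in\cP_r$, set
\[
\nu_i^\psi=\psi(1)w_i-\sum_jw_j\psi'(t_j)S_{ji},\qquad \lambda^\psi=\psi(1)-\sum_jw_j\psi'(t_j).
\]
For $\psi=t^j$, \eqref{dadj} shows that $\nu_i^\psi$ is the $j$th component of $\nu_i$ for problem \eqref{test}.
By \eqref{scheme}, the linear form on the left of
\begin{align}\label{ident}
\lambda^\psi\theta+\sum_i\bigl(w_i\psi'(t_i)X_i+\nu_i^\psi F_i\bigr)-\psi(1)\xo=-\sum_e\mu_eR_e(\theta,X,F)
\end{align}
vanishes on all scalar solutions of the equations $R_e=0$ of the scheme.
Hence there are multipliers $\mu_e$ for which \eqref{ident} holds for arbitrary $(\theta,X,F)$, with $\xo$ standing for the output formula.
In a stretch with step $\eta$, write $\mu_n$ for the multiplier of equation \eqref{lmm}.
Comparing the coefficients of $X_n$ and $F_n$ gives
\begin{align}\label{cols}
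(\rho(Z)\mu)_n=-w_n\psi'(t_n),\qquad\eta(\sigma(Z)\mu)_n=\nu_n^\psi\qquad(n_0\le n\le n_0+N_0).
\end{align}

For $\varphi\in\cP_r$, let $X^\varphi$ be the solution with $\theta=\varphi(0)$ and $F_i=\varphi'(t_i)$. Define
\[
E_n(\varphi,\psi)=\lambda^\psi\varphi(0)+\sum_{i\le n}\bigl(w_i\psi'(t_i)X_i^\varphi+\nu_i^\psi\varphi'(t_i)\bigr),\qquad0\le n\le N.
\]
Then $E_n(1,1)=1$. Moreover, $E_0=0$ if $\varphi(0)=0$, and $E_N=0$ if $\psi(1)=0$.
For $n_0\le n\le n_0+N_0$, insert into \eqref{ident} this solution with all entries of index above $n$ replaced by zero.
The output vanishes, and only the $k$ equations that straddle the cut can have nonzero residuals. Therefore
\begin{align}\label{flux}
E_n(\varphi,\psi)=-\sum_{l=0}^{k-1}\mu_{n-l}\sum_{j=0}^l\bigl(\alpha_jX^\varphi_{n-l+j}-\eta\beta_j\varphi'(t_{n-l+j})\bigr).
\end{align}

\emph{Step 2: an almost conserved quantity.}
Let $s=(t-t_*)/h$ and
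\[
\Delta_n=E_n(s^a,s^{b-1})-E_n(s^{a-1},s^b).
\]
For either pair $(\varphi,\psi)$, expansion in powers of $t$ and linearity give
\begin{align}\label{errs}
X_i^\varphi=\varphi(t_i)+O(\varepsilon),\qquad\nu_i^\psi=w_i\psi(t_i)+O(h\varepsilon)\qquad(i\in W).
\end{align}
On $W$ we have $\varphi,\psi=O(1)$, $\varphi',\psi'=O(h^{-1})$ and $w_i=O(h)$.
Thus $E_i-E_{i-1}=w_i(\varphi\psi)'(t_i)+O(\varepsilon)$.
Both pairs have the product $s^r$, so
\begin{align}\label{cons}
\Delta_i-\Delta_{i-1}=O(\varepsilon)\qquad(i\in W).
\end{align}

\emph{Step 3: its value in a stretch.}
Consider a stretch of the junction, with step $\eta\in\{h,\omega h\}$.
Choose polynomials $\pi_1,\pi_2$ of degree less than $k$ with $\pi_1\rho+\pi_2\sigma=1$.
By \eqref{cols} and \eqref{errs}, for $n_0+k-1\le n\le n_0+N_0$,
\[
\mu_n=\tilde\mu_n+O(\varepsilon),\qquad\tilde\mu=-\pi_1(Z)(w\psi')+\eta^{-1}\pi_2(Z)(w\psi),
\]
where functions are evaluated at the nodes.
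Let $\tilde E_n$ be the right side of \eqref{flux} with $\tilde\mu$ in place of $\mu$ and $\varphi(t_i)$ in place of $X_i^\varphi$.
Then $E_n=\tilde E_n+O(\varepsilon)$ for $n_0+2k-2\le n\le n_0+N_0$.
The expression $\tilde E_n$ is linear in the weights. It is a sum of terms $w_{n-j}$, $0\le j\le2k-2$, each multiplied by a polynomial in $n$ of degree at most $r$.

Write $\rho(\zeta)=(\zeta-1)\rho_1(\zeta)$, so that $\rho_1(1)\ne0$.
Taking $\psi=1$ in \eqref{cols} shows that $(\rho(Z)w)_n=0$ for $n_0+k\le n\le n_0+N_0$.
Hence $w_n=\bar w\eta+\hat w_n$, where $\bar w$ is constant and $(\rho_1(Z)\hat w)_n=0$ for $n_0+k-1\le n\le n_0+N_0$.
By \eqref{mu} and $\pi_1\rho+\pi_2\sigma=1$, the constant part contributes
\[
\bar w\,B\bigl(\varphi(t_n+\eta\,\cdot),\psi(t_n+\eta\,\cdot)\bigr)
\]
to $\tilde E_n$.

We remove the contribution of $\hat w$ by the filter $\chi=(\rho_1/\rho_1(1))^{r+1}$.
For $g\in\cP_r$, Taylor's formula gives
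\[
\bigl(\chi(Z)(g\hat w)\bigr)_n=\sum_{m=0}^r\frac{(-1)^m}{m!}g^{(m)}(n)\,(\chi_m(Z)\hat w)_n,\qquad\chi_m=\Bigl(\zeta\frac{\mathrm{d}}{\mathrm{d}\zeta}\Bigr)^m\chi,
\]
and every $\chi_m$ with $m\le r$ is divisible by $\rho_1$.
The same formula applies to the shifts of $\hat w$.
So $\chi(Z)$ annihilates their contribution at $n=n_0+N_0$.
All relations used here lie in the stated ranges, because $N_0\ge(r+3)(k-1)$.

For $\varphi=\psi=1$ there are no error terms, and $E_n(1,1)=B(1,1)=\chi(1)=1$ gives $\bar w=1$.
For the two pairs in $\Delta$, the terms $\cB(\varphi\psi)$ of Lemma~\ref{lem:B} cancel.
Also $\chi(Z)\Delta=\Delta+O(\varepsilon)$ by \eqref{cons}. We obtain
\[
\Delta_{n_0+N_0}=\Gamma(\eta/h)^r+O(\varepsilon),\qquad\Gamma=(-1)^{b-1}\gamma\,(r+1)(a-1)!\,(b-1)!\ne0.
\]

\emph{Step 4: conclusion.}
In case (i), $\Delta_0=0$ because $a\ge2$. In case (ii), $\Delta_N=0$ because $b\ge2$.
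In both cases \eqref{cons} gives $|\Gamma|=O(\varepsilon)$.
In case (iii) it gives $|\Gamma(1-\omega^r)|=O(\varepsilon)$. This proves \eqref{lower}.

If $p,q\le r$ and $p+q\ge r+3$, take $a=p-1$ and $b=r+2-p$.
Then $a,b\ge2$ and $b\le q-1$, so \eqref{orders} contradicts \eqref{lower} as $h\to0$.
\end{proof}

\begin{remark}\label{rem:usual}
In case (iii), the proof also applies to $(a,b)=(r,1)$.
The usual variable-coefficient BDF and Adams methods are exact for polynomial solutions of degree $r$, provided the starting procedure is.
The first term of \eqref{lower} then vanishes, so their adjoint order at such a junction is at most one.
A better adjoint requires giving up this exactness.
\end{remark}

\subsection{Methods attaining the barrier}
\label{sec:construction}

Assume now that $k\ge2$ and that \eqref{lmm} is \emph{strongly stable}: all roots of $\rho$ other than the simple root $1$ lie in the open unit disc.
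Fix integers $p,q$ with
\[
p+q=r+2,\qquad2\le q\le p.
\]
By Dahlquist's theorem~\cite[Section~III.3]{hnw93}, a zero-stable $k$-step formula has order at most $k+2$, with equality only if all roots of $\rho$ have modulus one, and it has order at most $k$ if it is explicit.
In our case $r\le k+1$. Hence $q\le k$ and $p\le k+1$, and $p\le k$ for explicit formulas.

Consider a grid $0=t_0<\dots<t_N=1$ with steps $h_n=t_n-t_{n-1}$, where $|h_n/h_{n-1}-1|\le\delta$ and $N\ge2M$.
We first fix $M\ge r$ large and then $\delta>0$ small, both depending only on the formula and on $p,q$.
For a polynomial $g$, write $g_n(s)=g(t_n+h_ns)$.
Since $(p-1)+(q-1)=r$, Lemma~\ref{lem:B} shows that the pairing now depends only on the product of its arguments:
\begin{align}\label{hankel}
B(\varphi,\psi)=\cL(\varphi\psi)\quad(\varphi\in\cP_{p-1},\ \psi\in\cP_{q-1}),\qquad
\cL(g):=\cB(g)+(-1)^{q-1}\gamma\binom r{p-1}^{-1}g^{(r)}.
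\end{align}
The functional $\cL$ on $\cP_r$ also satisfies \eqref{bern}.

\paragraph{Weights}
Along with the weights we track the functionals
\[
L_n(g)=g(0)+\sum_{i=1}^nw_ig'(t_i),\qquad g\in\cP_r.
\]
For $i\le M$, put $w_i=h_i(1+\pi(t_i))$, where $\pi\in\cP_{r-1}$ is determined by $L_M(g)=\cL(g_M)$ for all $g\in\cP_r$.
This is a linear system with a nonsingular Gram matrix.
For $M<n\le N-M$, there are unique numbers $c_0,\dots,c_{r-1}$ with
\begin{align}\label{weights}
\cL(g_n)-L_{n-1}(g)=\sum_{j=0}^{r-1}c_jg_n'(j)\qquad(g\in\cP_r),
\end{align}
because the left side vanishes on constants. Put $w_n=h_nc_0$.
For the last $M$ nodes, again put $w_i=h_i(1+\pi(t_i))$, now with $\pi\in\cP_{r-1}$ determined by $L_N(g)=g(1)$.

To bound the weights, let $\kappa_M=0$ and $\kappa_n=(c_1,\dots,c_{r-1})$. Then
\begin{align}\label{kappa}
L_n(g)=\cL(g_n)-\sum_{j=1}^{r-1}\kappa_{n,j}\,g_n'(j)\qquad(M\le n\le N-M).
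\end{align}
The pair $(w_n/h_n,\kappa_n)$ is an affine function of $\kappa_{n-1}$ whose coefficients are smooth in $h_n/h_{n-1}$.
When this ratio is one, \eqref{bern} gives
\[
w_n/h_n=1+\kappa_{n-1,1},\qquad\kappa_n=(\kappa_{n-1,2},\dots,\kappa_{n-1,r-1},0).
\]
This shift is nilpotent, so it is a strict contraction in a suitable norm.
It follows that $\kappa_n=O(\delta)$ and $w_n=h_n(1+O(\delta))$, uniformly in $M<n\le N-M$.
Also $\kappa_n=0$ after $r-1$ consecutive ratios equal to one.

For the two end blocks, first take equal steps and rescale the block to unit length.
As $M\to\infty$, the Gram matrix tends to that of $L^2(0,1)$ and the right side of the system is $O(1/M)$.
We fix $M$ so that $|\pi|\le1/4$ on both blocks. By continuity, for small $\delta$,
\begin{align}\label{wbound}
h_n/2\le w_n\le2h_n,\qquad L_{n-1}\bigl((t-t_{n-1})^m\bigr)=O(h_n^m)\qquad(1\le n\le N,\ 0\le m\le r).
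\end{align}

\paragraph{Interior steps}
We describe the method for scalar data; it is applied componentwise.
The formula \eqref{lmm} can be run with $k$ stored values:
\begin{align}\label{G}
X_n=\xi_{n-1,k-1}+h\beta_kF_n,\qquad\xi_{n,l}=\xi_{n-1,l-1}-\alpha_lX_n+h\beta_lF_n\quad(0\le l<k),
\end{align}
where $\xi_{n-1,-1}=0$. Write this as $(X_n,\xi_n)=G(\xi_{n-1},hF_n)$.
On a uniform grid, a polynomial solution $\varphi\in\cP_r$ corresponds to $\xi_n=\Xi(\varphi_n)$.

\begin{lemma}\label{lem:inj}
The map $\Pi$ is injective on $\cP_{q-1}$.
The map $\varphi\mapsto(\Xi(\varphi),\varphi'(1))$ is injective on $\cP_{p-1}$, and so is $\Xi$ alone if $p\le k$.
\end{lemma}

\begin{proof}
The first claim holds because $\mu^\psi$ has degree less than $k$.
If $\Xi(\varphi)=0$, the sequences $X_n=\varphi(n)$ and $F_n=\varphi'(n)$ for $n\ge1$, extended by zero, satisfy \eqref{lmm} with $h=1$ for all integers $n$.
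Write
\[
\sum X_n\zeta^{-n}=\frac{U(\zeta)}{(\zeta-1)^p},\qquad\sum F_n\zeta^{-n}=\frac{V(\zeta)}{(\zeta-1)^p}
\]
with polynomials $U,V$. Then $\rho U=\sigma V$, so $\rho$ divides $V$.
Now $\deg V\le p-1$, and $\deg V\le p-2$ if $\varphi'(1)=0$.
In either case of the lemma $\deg V<k$, so $V=U=0$.
\end{proof}

For $\varphi\in\cP_{p-1}$ and $M\le n\le N-M$, let $\Xi_n(\varphi)$ be the vector nearest to $\Xi(\varphi_n)$, in the Euclidean norm, that satisfies
\begin{align}\label{Xin}
\Pi(\psi_n)^\top\Xi_n(\varphi)=L_n(\varphi\psi)\qquad(\psi\in\cP_{q-1}).
\end{align}
It exists by Lemma~\ref{lem:inj} and is linear in $\varphi$.
By \eqref{hankel} and \eqref{kappa}, it differs from $\Xi(\varphi_n)$ by $O(|\kappa_n|\,\|\varphi_n\|)$.
For $M<n\le N-M$, one step consists of three linear operations.
\begin{enumerate}
\item Find $\hat\varphi\in\cP_{p-1}$ by fitting $(\Xi_{n-1}(\hat\varphi),h_n\hat\varphi'(t_n))$ to $(\xi_{n-1},h_nF_n)$ in the least-squares sense. Omit the second entry if $p\le k$. For small $\delta$, this fit is unique and uniformly well conditioned in the variable $s$, by Lemma~\ref{lem:inj}.
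\item Set
$(X_n,\hat\xi)=\bigl(\hat\varphi(t_n),\Xi_n(\hat\varphi)\bigr)+G\bigl(\xi_{n-1}-\Xi_{n-1}(\hat\varphi),\ h_nF_n-h_n\hat\varphi'(t_n)\bigr)$.
\item Let $\xi_n$ be the vector nearest to $\hat\xi$ that satisfies
\begin{align}\label{balance}
\Pi(\psi_n)^\top\xi_n=\Pi(\psi_{n-1})^\top\xi_{n-1}+w_n\bigl(\psi'(t_n)X_n+\psi(t_n)F_n\bigr)\qquad(\psi\in\cP_{q-1}).
\end{align}
\end{enumerate}
The step is exact on $\cP_{p-1}$.
Indeed, the input $\xi_{n-1}=\Xi_{n-1}(\varphi)$, $F_n=\varphi'(t_n)$ gives $\hat\varphi=\varphi$ and $(X_n,\hat\xi)=(\varphi(t_n),\Xi_n(\varphi))$, and \eqref{balance} already holds by \eqref{Xin}.

If $h_n=h_{n-1}$ and $\kappa_{n-1}=0$, the step equals $G$.
In that case the terms with $\hat\varphi$ cancel, and \eqref{G} implies \eqref{balance} by \eqref{mu}.
The step depends smoothly on $h_n/h_{n-1}$ and $\kappa_{n-1}$, so in general its matrix is $G+O(\delta)$.

\paragraph{End blocks}
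For $i\le M$, put $X_i=\hat\varphi(t_i)$, where $\hat\varphi\in\cP_{p-1}$ has $\hat\varphi(0)=\theta$ and $\hat\varphi'$ is the least-squares fit to $F_1,\dots,F_M$.
Let $\xi_M$ be the vector nearest to $\Xi_M(\hat\varphi)$ with
\begin{align}\label{start}
\Pi(\psi_M)^\top\xi_M=\psi(0)\theta+\sum_{i\le M}w_i\bigl(\psi'(t_i)X_i+\psi(t_i)F_i\bigr)\qquad(\psi\in\cP_{q-1}).
\end{align}
For the last block, let $n_1=N-M$ and compute $\hat\varphi$ by operation~1 with $n=n_1+1$.
Set $\xo=\Pi(1)^\top\xi_{n_1}+\sum_{i>n_1}w_iF_i$ and $X_i=\hat\varphi(t_i)+\hat g(t_i)$ for $i>n_1$, where $\hat g\in\cP_{q-2}$ is determined by
\begin{align}\label{end}
\psi(1)\xo=\Pi(\psi_{n_1})^\top\xi_{n_1}+\sum_{i>n_1}w_i\bigl(\psi'(t_i)X_i+\psi(t_i)F_i\bigr)\qquad(\psi\in\cP_{q-1}).
\end{align}
For $\psi=1$ this is the definition of $\xo$. The remaining conditions form a Gram system with positive weights, so $\hat g$ is unique.
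Both blocks are exact on $\cP_{p-1}$, by \eqref{Xin} and $L_N(g)=g(1)$.

Finally, call a grid \emph{admissible} if it is a concatenation of one or more pieces, each having at least $2M$ steps and ratios within $\delta$ of one.
The step size may jump arbitrarily between pieces.
On each piece we use the scheme above, translated and rescaled, and start it from the output of the previous piece.
At the joints $L_n(g)=g(t_n)$, so \eqref{wbound} remains valid. Put $h=\max_nh_n$.

\begin{theorem}\label{thm:attain}
Let \eqref{lmm} be strongly stable with $k\ge2$, and let $p+q=r+2$ with $2\le q\le p$.
There are $M$ and $\delta>0$ such that the scheme above has the following properties on all admissible grids.
\begin{itemize}
\item[(a)] Its weights satisfy $h_n/2\le w_n\le2h_n$.
\item[(b)] Except at the first $M+k$ and the last $M$ nodes of each piece, $X_n$ is given by a linear $k$-step formula whose coefficients depend only on $h_1,\dots,h_n$. This formula is explicit if \eqref{lmm} is, and it equals \eqref{lmm} when the last $r+k+1$ steps are equal.
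\item[(c)] For every smooth problem \eqref{ode} and small $h$, the scheme has a locally unique solution with
\begin{gather*}
\max_i|X_i-x(t_i)|=O(h^p),\qquad\max_i|\Lambda_i-\lambda(t_i)|=O(h^q),\\
\xo-x(1)=O(h^r),\qquad\nabla_\theta C(\xo)-\lambda(0)=O(h^r).
\end{gather*}
The constants do not depend on the grid.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: structure.}
Adding \eqref{start}, \eqref{balance} and \eqref{end} over all pieces gives
\[
\sum_iw_i\bigl(\psi'(t_i)X_i+\psi(t_i)F_i\bigr)=\psi(1)\xo-\psi(0)\theta\qquad(\psi\in\cP_{q-1}).
\]
The case $\psi=1$ shows that the $w_i$ are the weights in \eqref{scheme}, so (a) follows from \eqref{wbound}.
Exactness on $\cP_{p-1}$, and comparison of the coefficients of $F$ in the last identity, give
\begin{align}\label{CD}
(S\varphi')_i=\varphi(t_i)-\varphi(0)\quad(\varphi\in\cP_{p-1}),\qquad(S^*\psi')_i=\psi(1)-\psi(t_i)\quad(\psi\in\cP_{q-1}).
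\end{align}
In \eqref{G}, the values $X_i,F_i$ for $n-k\le i<n$ determine $\xi_{n-k-1}$ through a unit triangular system.
The corresponding system for steps $G+O(\delta)$ is still nonsingular, and eliminating $\xi$ gives a $k$-step formula for $X_n$.
If $\beta_k=0$, then $p\le k$, so neither $\hat\varphi$ nor $X_n$ depends on $F_n$.
If $h_{n-r-k}=\dots=h_n$, then $\kappa_{n-k-1}=0$, so steps $n-k,\dots,n$ all equal $G$. This proves (b).

\emph{Step 2: a kernel estimate.}
We claim that, for some $\vartheta\in(0,1)$,
\begin{align}\label{kernel}
S_{ij}=w_j\bigl(\mathbf 1_{j\le i}+O(\vartheta^{|i-j|})\bigr),\qquad
S^*_{ij}=w_j\bigl(\mathbf 1_{j\ge i}+O(\vartheta^{|i-j|})\bigr).
\end{align}
When $F_n=0$, each interior step preserves the hyperplane $\Pi(1)^\top\xi=0$, by \eqref{balance}.
The unperturbed step is a companion matrix of $\rho$, and its eigenvalues on this hyperplane are the roots of $\rho$ other than $1$.
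For small $\delta$, all interior steps therefore contract the hyperplane by a factor $\vartheta<1$ in one fixed norm.

Take $\theta=0$, $F_j=1$ and all other $F_i=0$, so that $X_i=S_{ij}$.
These values vanish before the step or block containing $j$, and they are $O(w_j)$ within it.
If $j$ is not in a last block, that step or block produces a vector $\xi_n=O(w_j)$ with $\Pi(1)^\top\xi_n=w_j$.
The difference $\xi_n-w_j\Xi_n(1)$ lies in the hyperplane and decays geometrically in the following steps, while $w_j\Xi_n(1)$ generates the constant solution $w_j$.
Thus $X_i=w_j+O(w_j\vartheta^{i-j})$ in the rest of the piece.
In later pieces $X_i=w_j$. This proves the first estimate, and the second follows from the definition of $S^*$.

\emph{Step 3: consistency.}
Let $T_n^mg$ be the Taylor polynomial of degree $m$ of a smooth function $g$ at $t_n$. By \eqref{wbound},
\[
L_j(T_j^rg)-L_{j-1}(T_{j-1}^rg)=w_jg'(t_j)+L_{j-1}(T_j^rg-T_{j-1}^rg)=w_jg'(t_j)+O(h_j^{r+1}).
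\]
Summation gives
\begin{align}\label{quad}
Q_n(g):=g(0)+\sum_{j\le n}w_jg'(t_j)=L_n(T_n^rg)+O(h^r).
\end{align}
In particular, $Q_N(g)=g(1)+O(h^r)$, and $Q_n(g)=O(h^m+h^r)$ if $g$ has a zero of order $m$ at $t_n$.

For smooth $\varphi$, put $\tau_i=(S\varphi')_i-\varphi(t_i)+\varphi(0)$.
Fix $n$ and let $g=\varphi-T_n^{p-1}\varphi$.
By \eqref{CD}, replacing $\varphi$ by $g$ does not change $\tau$.
Since $g'(t_j)=O((|j-n|h)^{p-1})$, \eqref{kernel} gives $\tau_n=Q_n(g)+O(h^p)$.
Likewise, for smooth $\psi$ and $\tilde g=\psi-T_n^{q-1}\psi$,
\[
(S^*\psi')_n-\psi(1)+\psi(t_n)=Q_N(\tilde g)-\tilde g(1)-Q_n(\tilde g)+O(h^q).
\]
As $p,q\le r$, we conclude that
\begin{align}\label{consist}
\tau_n=O(h^p),\qquad(S^*\psi')_n-\psi(1)+\psi(t_n)=O(h^q).
\end{align}

\emph{Step 4: cancellation in the mean.}
We show that, for smooth $\varphi$ and $\psi$,
\begin{align}\label{weak}
\sum_iw_i\psi'(t_i)\tau_i=O(h^r).
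\end{align}
Put $I_n(v)=\sum_{i\le n}w_iv'(t_i)\tau_i$, and let $v=(t-t_n)^m$ with $1\le m\le q-1$. Then
\[
\sum_{i\le n}w_iv'(t_i)S_{ij}=\mathbf 1_{j\le n}\,w_j\bigl(L_n(v)-v(t_j)\bigr)+O(w_jh^m\vartheta^{|n-j|}).
\]
For $j>n$ this follows directly from \eqref{kernel}.
For $j\le n$, use \eqref{CD} for the sum over all $i$ and \eqref{kernel} for the sum over $i>n$.
Multiplying by $g'(t_j)$, with $g$ as in Step~3, and summing over $j$ leads to
\[
I_n(v)=L_n(v)Q_n(g)-Q_n(vg)+O(h^{m+p})=O(h^{m+p}+h^r).
\]
For $n=N$ the remainder is absent and $L_N(v)=0$, so $I_N(v)=-Q_N(vg)=O(h^r)$.
Summation by parts gives
\[
\sum_iw_i\psi'(t_i)\tau_i=I_N(T_N^{q-1}\psi)-\sum_{n=1}^{N-1}I_n\bigl(T_{n+1}^{q-1}\psi-T_n^{q-1}\psi\bigr).
\]
The coefficient of $(t-t_n)^m$ in the last argument is $O(h_{n+1}^{q-m})$, and $I_n$ vanishes on constants.
The right side is therefore $O(h^{p+q-1}+h^r)$, which proves \eqref{weak}.

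\emph{Step 5: convergence.}
In this step $J$ is the block diagonal matrix of Jacobians along the exact solution.
By \eqref{kernel}, $S$ differs by $O(h)$ in the maximum norm from the strictly triangular matrix $(w_j\mathbf 1_{j<i})$.
The discrete Gronwall inequality and a Neumann series show that $(I-SJ)^{-1}$ is uniformly bounded. The same holds for $(I-S^*J^\top)^{-1}$.
The exact solution has residual $O(h^p)$ in \eqref{scheme}, by \eqref{consist}.
The contraction mapping theorem then gives a locally unique solution with $e_i:=X_i-x(t_i)=O(h^p)$, and \eqref{quad} gives $\xo-x(1)=O(h^p)$.
Since $q\le p$, the exact adjoint has residual $O(h^q)$ in \eqref{dadj2}. Hence $\Lambda_i-\lambda(t_i)=O(h^q)$.

It remains to improve the estimate at the final time.
Fix $z\in\bbR^d$, let $\psi$ solve the adjoint equation with $\psi(1)=z$, and let $\Psi$ solve $\Psi=z+S^*J^\top\Psi$.
As above, $\Psi_i=\psi(t_i)+O(h^q)$.
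With $\tau$ formed from $\varphi=x$, we have $e-SJe=\tau+O(h^{2p})$.
The matrix $S^*$ is the adjoint of $S$ in the inner product $\langle y,\tilde y\rangle=\sum_iw_iy_i^\top\tilde y_i$. Thus
\begin{align*}
z^\top(\xo-x(1))&=\langle z,Je\rangle+O(h^{2p}+h^r)=\langle J^\top\Psi,e-SJe\rangle+O(h^{2p}+h^r)\\
&=-\langle\psi',\tau\rangle+O(h^{p+q}+h^r)=O(h^r)
\end{align*}
by \eqref{weak}.
Differentiating \eqref{scheme} with respect to $\theta$ gives the same scheme for the variational equation.
Applying the last estimate to the combined system shows that $\nabla_\theta\xo$, and hence $\nabla_\theta C(\xo)$, has error $O(h^r)$.
\end{proof}

\subsection{Optimal control}

Let $f=f(t,x,u)$ depend on an unconstrained control, and let $\theta$ be fixed.
The discrete problem is to minimize $C(\xo)$ over $u_1,\dots,u_N$, with $F_i=f(t_i,X_i,u_i)$.
A smooth \emph{extremal} $(x,\lambda,u)$ solves \eqref{ode}, \eqref{adj} and $\nabla_uf^\top\lambda=0$.
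If $\nabla_u^2(\lambda^\top f)$ is nonsingular along it, the last equation can be solved locally for $u$, which leaves a boundary value problem for $(x,\lambda)$.
We call the extremal \emph{nondegenerate} if, in addition, the homogeneous linearization of this boundary value problem has only the zero solution.

\begin{theorem}\label{thm:control}
Let $r\ge3$ and $q_*=\lfloor r/2\rfloor+1$.
\begin{itemize}
\item[(a)] There is a strictly convex linear-quadratic problem with polynomial solution that has the following property. For every scheme with positive weights and every junction of size $K$ with step $h\le1$, the discrete minimizer satisfies $\max_{i\in W}|u_i-u(t_i)|\ge c\,h^{q_*}$, where $c>0$ depends only on the formula, $K$ and $\omega$.
\item[(b)] Let \eqref{lmm} be strongly stable, and use the scheme of Theorem~\ref{thm:attain} with $q=q_*$. Near every nondegenerate extremal, on admissible grids with small $h$, the discrete problem has a locally unique stationary point. Its errors in $X_i$, $\Lambda_i$ and $u_i$ are $O(h^{q_*})$ at all nodes.
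\end{itemize}
\end{theorem}

\begin{proof}
(a) Take controls $u_j,v_j$ and states with $x_j'=jt^{j-1}$, $y_j'=v_j$ and zero initial values, for $1\le j\le r$. Minimize
\[
\sum_{j=1}^r\left(\int_0^1\Bigl(\tfrac12(u_j-x_j)^2+\tfrac12v_j^2+jt^{j-1}y_j\Bigr)\mathrm{d}t-y_j(1)\right),
\]
with the integral carried as one more state.
The solution is $u_j=v_j=t^j$.
Differentiating the discrete objective shows that the discrete values of $u_j$ and $v_j$ at node $i$ are the $j$th components of $X_i$ and $\nu_i/w_i$ for problem \eqref{test}.
Apply \eqref{lower} with $a=q_*$ and $b=\lceil r/2\rceil\le q_*$, and use $w_i\le Kh$.

(b) Stationarity means $\nabla_uf(t_i,X_i,u_i)^\top\Lambda_i=0$.
After $u_i$ is eliminated, \eqref{scheme} and \eqref{dadj2} form a system for $(X,\xo,\Lambda)$.
By \eqref{quad} and \eqref{consist}, the extremal has residual $O(h^{q_*})$ in this system.
By \eqref{kernel}, the second derivatives of the system are uniformly bounded in the maximum norm.
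The contraction mapping theorem gives the result once the inverse of its linearization is uniformly bounded for small $h$.

Suppose it is not. Then, along a sequence of grids with $h\to0$, there are vectors of norm one whose linearized residuals tend to zero.
By \eqref{kernel} and $w_j\le2h_j$, their $X$ and $\Lambda$ parts differ by $o(1)$ from the nodal values of uniformly Lipschitz functions.
A subsequence converges uniformly to a limit of norm one.
The positive measures $\sum_jw_j\delta_{t_j}$ converge to Lebesgue measure, since $\sum_{j\le n}w_j=L_n(t)=t_n+O(h)$.
The limit therefore solves the homogeneous linearized boundary value problem in integral form. This contradicts nondegeneracy.
\end{proof}

\begin{remark}
The lower bound in (a) holds at each junction separately.
If the number of disjoint junctions of fixed size, with ratios from a fixed finite set, is proportional to $h^{-1}$, then also $h\sum_i|u_i-u(t_i)|\ge c'h^{q_*}$.
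On such grids the loss of order is visible in averaged norms too.
\end{remark}

\section{Examples}
\label{sec4}

We apply the results to the standard families and write out the simplest new method.

\begin{exam}[BDF methods]
The $k$-step BDF has order $r=k$ and is strongly stable for $k\le6$.
The attained pairs on the barrier, and the resulting orders for controls, are as follows.
\begin{center}
\begin{tabular}{clc}
$k$ & pairs $(p,q)$ & control order\\ \hline
$3$ & $(3,2)$ & $2$\\
$4$ & $(4,2)$, $(3,3)$ & $3$\\
$5$ & $(5,2)$, $(4,3)$ & $3$\\
$6$ & $(6,2)$, $(5,3)$, $(4,4)$ & $4$
\end{tabular}
\end{center}
In each case the final state and the gradient with respect to $\theta$ have order $k$.
No procedure covered by Theorem~\ref{thm:barrier} gives the pair $(3,3)$ for $k=3$ or the pair $(4,3)$ for $k=4$.
These statements concern the quantities $\nu_i$ that form the exact gradient.
Other combinations of the Lagrange multipliers, such as those used with non-diagonal boundary weights, can be more accurate.
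\end{exam}

\begin{exam}[Adams methods]
The $k$-step Adams--Bashforth formula is explicit, strongly stable and of order $k$.
For any $q\ge2$, the choice $k=2q-2$ gives a variable-step method whose state and exact adjoint both have order $q$.
Outside the end blocks it is explicit and evaluates $f$ once per step.
For $q\ge3$, the Adams--Moulton formula with $k=2q-3$ gives the same orders with one implicit equation per step.
\end{exam}

\begin{exam}[A variable-step BDF2 with a second-order adjoint]
Here $r=p=q=2$ and $\gamma=-1/3$, so $\cL(s)=\cL(s^2)=1/2$.
Put $m_n=L_n(t)$ and $V_n=L_n((t-m_n)^2)$. Rule \eqref{weights} becomes
\begin{gather*}
w_n=\frac{V_{n-1}+(t_n+h_n-m_{n-1})^2-h_n^2/2}{2h_n},\\
m_n=m_{n-1}+w_n,\qquad V_n=V_{n-1}+w_n(2t_n-m_n-m_{n-1}).
\end{gather*}
Let $y_n$ and $z_n$ be the values of $\Pi(\psi_n)^\top\xi_n$ for $\psi=1$ and $\psi=t-m_n$. The interior step is
\begin{align*}
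X_n&=y_{n-1}+\Bigl(t_n-m_{n-1}-\tfrac23h_n\Bigr)\frac{z_{n-1}}{V_{n-1}}+\tfrac23h_nF_n,\qquad F_n=f(t_n,X_n),\\
y_n&=y_{n-1}+w_nF_n,\\
z_n&=z_{n-1}+w_n\bigl(X_n-y_{n-1}+(t_n-m_n)F_n\bigr).
\end{align*}
On a uniform grid, $w_n=h$, $m_n=t_n+h/2$ and $V_n=h^2/4$.
The step is then BDF2 in the variables $y_n=(3X_n-X_{n-1})/2$ and $z_n=h(X_n-X_{n-1})/4$.
With the end blocks of Section~\ref{sec:construction}, the method has adjoint order two on admissible grids.
By Remark~\ref{rem:usual}, the usual variable-step BDF2 has adjoint order at most one at a step size change.
\end{exam}

\section{Concluding remarks}
\label{sec5}

For an irreducible multistep formula of order $r$, the integer nodal orders $p,q\le r$ of the state and its exact adjoint obey $p+q\le r+2$ at every junction of bounded size.
For strongly stable formulas with $k\ge2$, the bound is attained whenever $2\le q\le p$, with no increase in the number of steps away from the ends and no loss of order at the final time.
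For these methods, \eqref{dadj2} both gives the exact gradient and integrates the adjoint system accurately, which is the multistep counterpart of the recipes in~\cite{mm21,ss16}.

The constants $\delta$ and $M$ have not been quantified, and the error estimates are not uniform in the stiffness.
Finding wide ranges of admissible ratios and short end blocks for the BDF family is the natural next step.
Attainability for $q>p$ and for weakly stable formulas also remains open.

\begin{thebibliography}{99}

\bibitem{ahp19} G.~Albi, M.~Herty, L.~Pareschi, Linear multistep methods for optimal control problems and applications to hyperbolic relaxation systems, Appl. Math. Comput. 354 (2019) 460--477.

\bibitem{aww19} M.~Almquist, S.~Wang, J.~Werpers, Order-preserving interpolation for summation-by-parts operators at nonconforming grid interfaces, SIAM J. Sci. Comput. 41 (2019) A1201--A1227.

\bibitem{bm14} D.~Beigel, M.S.~Mommer, L.~Wirsching, H.G.~Bock, Approximation of weak adjoints by reverse automatic differentiation of BDF methods, Numer. Math. 126 (2014) 383--412.

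\bibitem{bu64} J.C.~Butcher, Implicit Runge--Kutta processes, Math. Comp. 18 (1964) 50--64.

\bibitem{cl84} M.~Crouzeix, F.J.~Lisbona, The convergence of variable-stepsize, variable-formula, multistep methods, SIAM J. Numer. Anal. 21 (1984) 512--534.

\bibitem{ha76} W.W.~Hager, Rates of convergence for discrete approximations to unconstrained control problems, SIAM J. Numer. Anal. 13 (1976) 449--472.

\bibitem{ha00} W.W.~Hager, Runge--Kutta methods in optimal control and the transformed adjoint system, Numer. Math. 87 (2000) 247--282.

\bibitem{hnw93} E.~Hairer, S.P.~N{\o}rsett, G.~Wanner, Solving Ordinary Differential Equations I: Nonstiff Problems, second edition, Springer, Berlin, 1993.

\bibitem{kmr03} A.~Kitson, R.I.~McLachlan, N.~Robidoux, Skew-adjoint finite difference methods on nonuniform grids, New Zealand J. Math. 32 (2003) 139--159.

\bibitem{ks74} H.-O.~Kreiss, G.~Scherer, Finite element and finite difference methods for hyperbolic partial differential equations, in: Mathematical Aspects of Finite Elements in Partial Differential Equations, Academic Press, 1974, pp. 195--212.

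\bibitem{ls20} J.~Lang, B.A.~Schmitt, Discrete adjoint implicit Peer methods in optimal control, arXiv:2002.12081 (2020).

\bibitem{ls23} J.~Lang, B.A.~Schmitt, Implicit Peer triplets in gradient-based solution algorithms for ODE constrained optimal control, arXiv:2303.18180 (2023).

\bibitem{ls24} J.~Lang, B.A.~Schmitt, Variable-stepsize implicit Peer triplets in ODE constrained optimal control, arXiv:2404.13716 (2024).

\bibitem{ls25} J.~Lang, B.A.~Schmitt, Implicit third-order Peer triplets with variable stepsizes for gradient-based solutions in large-scale ODE-constrained optimal control, arXiv:2509.11684 (2025).

\bibitem{lln18} V.~Linders, T.~Lundquist, J.~Nordstr\"om, On the order of accuracy of finite difference operators on diagonal norm based summation-by-parts form, SIAM J. Numer. Anal. 56 (2018) 1048--1063.

\bibitem{mm21} T.~Matsuda, Y.~Miyatake, Generalization of partitioned Runge--Kutta methods for adjoint systems, J. Comput. Appl. Math. 388 (2021) 113308.

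\bibitem{sa08} A.~Sandu, Reverse automatic differentiation of linear multistep methods, in: Advances in Automatic Differentiation, Springer, Berlin, 2008, pp. 1--12.

\bibitem{ss16} J.M.~Sanz-Serna, Symplectic Runge--Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more, SIAM Rev. 58 (2016) 3--33.

\end{thebibliography}

\end{document}
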